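# Totally Ordered Completions for Influence Diagram Computation with Partially Ordered Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable elimination for influence diagrams with partially ordered utilities computes the set of expected utilities only up to an equivalence relation, defined through convex closure. This paper asks what that relation retains. We show that two finite sets are equivalent exactly when their best elements tie under every total preorder that extends the given order and is respected by the operations. For a commutative semiring of uncertainty values, this holds for all utility structures if and only if the semiring admits conditioning, a property weaker than division. No cancellation or continuity is assumed, and a special case is Fritz's Vergleichsstellensatz for semifields. Under conditioning, a partially ordered computation therefore amounts to a family of totally ordered ones. If the utilities also form a group, subsets of size $k$ always suffice exactly when $k$ total preorders do. For real utility vectors of dimension $d$, over a semifield containing the non-negative reals, either $2^d d!$ elements always suffice or some diagrams of bounded width need exponentially many.

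*Keywords:* Influence diagrams, variable elimination, partial orders, semirings, convexity, utility

## 1. Introduction

Wilson and Marinescu [1] give axioms under which an influence diagram with partially ordered utilities can be solved by variable elimination. Their algorithm propagates sets of utility values. Its output is *equivalent* to the set of expected utilities of all policies, where two sets are equivalent if each convex combination of either is dominated by a convex combination of the other.

With ordinary probabilities, a convex combination is the result of randomizing. The axioms, however, also allow orders of magnitude, or vectors holding the beliefs of several agents, and it is then unclear what the equivalence preserves. The sizes of the sets are also unexplained: two elements always suffice for the order of magnitude calculus [1, Proposition 12], but no general criterion is given.

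A partial order is often read as the agreement of several decision makers with total orders. We ask whether this reading is valid for the whole framework. Is the output of the algorithm precisely what these decision makers would compute separately? If so, how many of them are needed?

### 1.1. Contributions

Call a total preorder a *completion* if it extends the order on utilities and is respected by addition and scalar multiplication. Our results are as follows.

- For a commutative semiring of uncertainty values, equivalence is agreement under all completions, in every utility structure, if and only if the semiring admits *conditioning* (Theorem 1). This covers every structure in [1]. Conditioning is also equivalent to the distributive law on which set-valued elimination rests.
- Under conditioning, elimination is correct without division, so it extends to possibilistic uncertainty. Up to equivalence, each decision need only depend on the variables in its bucket (Theorem 2).
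- If, in addition, the utilities form a group, the best bound on the size of equivalent subsets is the number of minimal completions (Theorem 3).
- For utilities in $\mathbb{R}^d$, over a semifield containing $\mathbb{R}^+$, this number is at most $2^d d!$, or else exponentially large sets are needed at bounded width (Theorem 4).

We also work out two formalisms from [1]. Two completions suffice for the order of magnitude calculus. For $m$ agents with separate beliefs and the Pareto order, the equivalence retains exactly the $m!$ lexicographic optima.

### 1.2. Outline of the Article

Section 2 gives the definitions and an example. Section 3 proves the representation theorem, which Section 4 applies to variable elimination. Section 5 counts completions and Section 6 treats real utility vectors. Section 7 discusses related work and Section 8 concludes. Two auxiliary proofs are in the Appendix.

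## 2. Preliminaries

### 2.1. Some Notation

Throughout, $Q$ is a commutative semiring of uncertainty values. It is a *positive semifield* if its non-zero elements are invertible and $p+q=0$ implies $p=q=0$. This is the case assumed in [1].

A *$Q$-semimodule* is a commutative monoid $(U,+,0)$ with a scalar multiplication satisfying

$$1u=u,\quad 0u=0,\quad p(qu)=(pq)u,\quad q(u+v)=qu+qv,\quad (p+q)u=pu+qu.$$

A relation $\succeq$ on $U$ is *respected* if $u\succeq v$ implies $qu+c\succeq qv+c$ for all $q\in Q$ and $c\in U$. An *ordered $Q$-semimodule* is one with a respected partial order $\succeq$. A respected preorder becomes such an order on factoring out indifference, so Theorem 1 applies equally to preorders.

The letters $A,B$ denote finite non-empty subsets of $U$, on which the operations act elementwise. A set is *convex* if, with any $u$ and $v$, it contains $pu+qv$ whenever $p+q=1$. Define

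$$\mathcal K(A)=\Big\{u\in U : u\preceq \sum_i q_ia_i \text{ for some } a_i\in A,\ q_i\in Q \text{ with } \sum_i q_i=1\Big\}.$$

This set is convex and downward closed, and $\mathcal K(A)\subseteq\mathcal K(B)$ if and only if $A\subseteq \mathcal K(B)$. The equivalence of [1, Definition 26] is

$$A\equiv B\iff \mathcal K(A)=\mathcal K(B).$$

### 2.2. Influence Diagram Systems

As in [1], an *ID-system* consists of:

- a directed acyclic graph on chance and decision variables with finite domains;
- a collection $\Phi$ containing, for each chance variable $X$, a $Q$-valued function $P_X$ of $X$ and its parents, such that $\sum_XP_X$ is constant;
- a collection $\Psi$ of $U$-valued utility functions.

We assume no forgetting, and fix a legal sequence $Y_1,\dots,Y_n$ of the variables. Thus the parents of a decision are exactly the variables before it.

A *policy* $\pi$ chooses each decision as a function of its parents. Its expected utility $EU_\pi$ is the sum of $\prod\Phi\times\sum\Psi$ over the chance variables, with the decisions set by $\pi$. We write $\mathcal E$ for the set of all values $EU_\pi$.

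### 2.3. A Two-Agent Decision Problem

For $m$ agents with separate beliefs [1, Section 3.2.2], take $Q=\mathbb R_{>0}^m\cup\{0\}$ and $U=\mathbb R^m$, with pointwise operations and the Pareto order.

Let $m=2$. A binary chance variable $X$ has probabilities $(0.9,0.1)$ and $(0.1,0.9)$. After observing $X$, the agents choose between the utilities $(1,0)$ and $(0,1)$. The four policies give

$$\mathcal E=\{(1,0),\ (0,1),\ (0.9,0.9),\ (0.1,0.1)\}.$$

Since the utility function does not involve $X$, elimination returns $\{(1,0),(0,1)\}$. This set is equivalent to $\mathcal E$, although the Pareto optimal compromise $(0.9,0.9)$ has been lost. The next section explains which values survive.

## 3. Completions of a Partial Order on Utilities

### 3.1. The Representation Theorem

**Definition 1** (completion)**.** *A* completion *of $\succeq$ is a respected total preorder $\sqsupseteq$ on $U$ that contains $\succeq$. We write $\sqsupset$ for its strict part, $\sim$ for its indifference, and $\max_\sqsupseteq A$ for any greatest element of $A$.*

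**Definition 2** (sufficient family)**.** *A family $\mathcal F$ of completions is* sufficient *if, for all $u$ and $A$,*

$$u\in\mathcal K(A)\iff \max\nolimits_\sqsupseteq A\sqsupseteq u\ \text{ for every } {\sqsupseteq}\in\mathcal F .$$

The implication from left to right always holds: if $a=\max_\sqsupseteq A$ and $\sum q_i=1$, then $\sum q_ia_i\sqsubseteq\sum q_ia=a$. Equivalent sets therefore have indifferent maxima under every completion. If $\mathcal F$ is sufficient, indifference of the maxima under each member of $\mathcal F$ conversely implies equivalence.

**Definition 3** (conditioning)**.** *$Q$* admits conditioning *if for all $p,q\in Q$ there exist $\lambda,\mu\in Q$ with*

$$\lambda+\mu=1,\qquad p=\lambda(p+q),\qquad q=\mu(p+q).$$

Every positive semifield admits conditioning. So does the possibilistic semiring $([0,1],\max,\min)$, which has no division: for $p\ge q$, take $\lambda=1$ and $\mu=q$. By the intermediate value theorem, $\min$ can be replaced by any continuous t-norm. The natural numbers do not admit conditioning.

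**Theorem 1** (representation)**.** *For a commutative semiring $Q$, the following are equivalent.*

1. *$Q$ admits conditioning.*
2. *In every ordered $Q$-semimodule, the family of all completions is sufficient.*
3. *In every ordered $Q$-semimodule, $\succeq$ is the intersection of its completions.*
4. *In every ordered $Q$-semimodule, $(p+q)A\equiv pA+qA$ for all $p$, $q$ and $A$.*

Statement 4 is the law proved for positive semifields in [1, Proposition 9], where it is the key to the correctness of the algorithm. So that law holds exactly when partial preferences can be read as sets of total ones.

Taking $U=Q$ in statement 3 shows that every semiring preorder on a positive semifield is the intersection of its total extensions. This is Fritz's theorem [2, Theorem 6.6].

### 3.2. Proof of the Theorem

We use three lemmas, in each of which $Q$ admits conditioning.

**Lemma 1.**

*(i) If $p_1+\dots+p_k=s$, there exist $\lambda_i$ with $\sum\lambda_i=1$ and $p_i=\lambda_is$.*

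*(ii) For all $p,q$ there exist $\alpha,\beta$ with $\alpha+\beta=1$ and $\alpha p=\beta q$.*

*(iii) Every element of the form $1+t$ is invertible.*

*(iv) If $K$ is convex and $u,v\in K$, then $pu+qv=(p+q)w$ for some $w\in K$.*

*Proof:* For (i), apply Definition 3 to $p_1+\dots+p_{k-1}$ and $p_k$, and use induction. With $\lambda,\mu$ as in Definition 3, we have $\mu p=\mu\lambda(p+q)=\lambda q$, giving (ii). The element $w=\lambda u+\mu v$ gives (iv). Definition 3 applied to $1$ and $t$ gives $1=\lambda(1+t)$, which is (iii). □

The next lemma is a separation theorem of Kakutani type. Its proof follows the classical scheme [3], with conditioning supplying the coefficients.

**Lemma 2.** *If $u\notin\mathcal K(A)$, then $U$ can be partitioned into a convex downward closed set $L\supseteq A$ and a convex upward closed set $H\ni u$.*

*Proof:* The sets $\mathcal K(A)$ and $\{v:v\succeq u\}$ are disjoint and convex, the first downward closed and the second upward closed. By Zorn's lemma they extend to a maximal pair $(L,H)$ with these properties. Suppose that some $z$ lies in neither set.

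Consider the elements dominated by some $pz+p'l$, where $p+p'=1$ and $l\in L$. They form a downward closed set containing $L$ and $z$, which is convex by Lemma 1(iv). By maximality this set meets $H$. The same argument applies with $L$ and $H$ exchanged and the order reversed. Hence

$$h\preceq pz+p'l,\qquad rz+r'h'\preceq l'$$

for some $h,h'\in H$ and $l,l'\in L$, with $p+p'=r+r'=1$.

By Lemma 1(ii), choose $\alpha+\beta=1$ with $\alpha p=\beta r$. Then

$$\alpha h+\beta r'h'\ \preceq\ \alpha pz+\alpha p'l+\beta r'h'\ =\ \beta(rz+r'h')+\alpha p'l\ \preceq\ \beta l'+\alpha p'l. \tag{1}$$

The two ends have the same total weight, because

$$s:=\alpha+\beta r'=\alpha p+\alpha p'+\beta r'=\beta r+\beta r'+\alpha p'=\beta+\alpha p'.$$

Moreover, $(1+1)s=1+\beta r'+\alpha p'$ is invertible by Lemma 1(iii), so $s$ is invertible. Multiplying (1) by $s^{-1}$ shows that an element of $H$ is dominated by an element of $L$. This contradicts disjointness. □

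Without cancellation we cannot order $U$ by looking at differences. Instead we compare two utilities in all contexts, as in the syntactic preorder of automata theory.

**Lemma 3.** *Let $L,H$ be as in Lemma 2. Define $v\sqsupseteq w$ to mean that*

$$qw+c\in H\ \Longrightarrow\ qv+c\in H\qquad\text{for all } q\in Q,\ c\in U.$$

*Then $\sqsupseteq$ is a completion, and $h\sqsupset l$ for all $h\in H$ and $l\in L$.*

*Proof:* The relation is reflexive and transitive. It contains $\succeq$ because $H$ is upward closed. It is respected because a composition of maps of the form $v\mapsto qv+c$ again has this form.

Suppose that $v$ and $w$ are incomparable. Then there are $q,r,c,c'$ with

$$qw+c\in H,\quad qv+c\in L,\qquad rv+c'\in H,\quad rw+c'\in L.$$

Choose $\alpha+\beta=1$ with $\alpha q=\beta r$. We obtain

$$\alpha(qw+c)+\beta(rv+c')=\alpha q(v+w)+\alpha c+\beta c'=\alpha(qv+c)+\beta(rw+c').$$

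By convexity the left side is in $H$ and the right side is in $L$, a contradiction. So $\sqsupseteq$ is total. Taking $q=1$ and $c=0$ shows that $l\sqsupseteq h$ fails. □

**Proof of Theorem 1:**

*1 implies 2.* If $u\notin\mathcal K(A)$, Lemmas 2 and 3 give a completion with $u\sqsupset a$ for every $a\in A$.

*2 implies 3.* Take $A=\{v\}$, for which $\mathcal K(A)=\{u:u\preceq v\}$.

*2 implies 4.* Under any completion, $(p+q)\max_\sqsupseteq A$ is a greatest element of both sets.

*4 implies 1.* Take $U=Q^2$, ordered by equality, and $A=\{(1,0),(0,1)\}$. Then $(p,q)\in pA+qA$. So $(p,q)$ is a convex combination of $(p+q,0)$ and $(0,p+q)$, which is Definition 3.

*3 implies 1.* Put $s=p+q$. On $Q^3$, define $u\preceq v$ if there exist $\lambda,\mu\in Q$ with

$$u_1=v_1+\lambda s,\qquad u_2=v_2+\mu s,\qquad v_3=u_3+\lambda+\mu .$$

This is a respected preorder, so statement 3 applies to it after factoring out indifference. The unit vectors $x,y,z$ satisfy $sx\preceq z$ and $sy\preceq z$. Every completion therefore has

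$$px+qy\ \sqsubseteq\ s\max\nolimits_\sqsupseteq\{x,y\}\ \sqsubseteq\ z.$$

It follows that $(p,q,0)\preceq(0,0,1)$, which is again Definition 3. □

## 4. Variable Elimination without Division

Assume that $Q$ admits conditioning, and fix a completion $\sqsupseteq$. The *scalar run* for $\sqsupseteq$ starts from $(\Phi_n,\Psi_n)=(\Phi,\Psi)$. For $i=n,\dots,1$, it obtains $(\Phi_{i-1},\Psi_{i-1})$ by eliminating $Y=Y_i$ as follows.

- **Chance variable.** Let $P^+$ be the product of the members of $\Phi_i$ involving $Y$, and replace them by $\phi=\sum_YP^+$. By Lemma 1(i), choose a table $\kappa$ on the variables of $P^+$ with $\sum_Y\kappa=1$ and $P^+=\phi\kappa$. Replace each $\psi\in\Psi_i$ involving $Y$ by $\sum_Y\kappa\psi$.
- **Decision variable.** Substitute one fixed value of $Y$ into all members of $\Phi_i$. Let $\psi^+$ be the sum of the members of $\Psi_i$ involving $Y$. Record a rule $\delta_Y$ that maximizes $\psi^+$ under $\sqsupseteq$, and replace these members by $\psi^+$ evaluated at $Y=\delta_Y$.

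The run returns the policy $\delta$ and the value $\prod\Phi_0\times\sum\Psi_0$.

The *bucket* of $Y$ is the set of variables occurring in the functions that involve $Y$ when it is eliminated. Buckets do not depend on the completion. Call a policy *local* if each decision depends only on the other variables in its bucket.

The *set-valued run* starts with singleton sets, uses union in place of maximization, and may replace any set by an equivalent one at any time. For a positive semifield we have $\kappa=P^+/\phi$ wherever $\phi\neq0$, and this is the method of [1].

**Theorem 2** (elimination)**.** *Let $Q$ admit conditioning, and consider an ID-system over an ordered $Q$-semimodule.*

*(i) The scalar run for $\sqsupseteq$ returns a local policy $\delta$ and its value $EU_\delta$, which is a $\sqsupseteq$-greatest element of $\mathcal E$.*

*(ii) For any sufficient family, the values returned by its scalar runs form a set equivalent to $\mathcal E$. In particular, the values of the local policies form such a set.*

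*(iii) The set-valued run returns a set equivalent to $\mathcal E$.*

If there are $m$ decisions, domains have at most $k$ values and buckets have at most $w+1$ variables, then there are at most $k^{mk^w}$ local policies. For fixed $k$ and $w$, a subset of $\mathcal E$ of singly exponential size is thus equivalent to $\mathcal E$, although the number of policies can be doubly exponential.

The proof uses the following lemma, proved in the Appendix.

**Lemma 4.** *If $Y_i$ is a decision variable, then $\prod\Phi_i$ does not depend on $Y_i$.*

**Proof of Theorem 2:** (i) Put $F_i=\prod\Phi_i\times\sum\Psi_i$. For a policy $\pi$, let $V_i^\pi$ be the function of $Y_1,\dots,Y_i$ obtained by summing $F_n$ over the later chance variables, with the later decisions set by $\pi$. We show by downward induction that $V_i^\pi\sqsubseteq F_i$ pointwise, with equality for $\pi=\delta$. This is clear for $i=n$, and the case $i=0$ is the claim.

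Let $Y=Y_i$ be a chance variable. Write $P^-$ for the product of the uncertainty functions not involving $Y$, and $\psi^-$ for the sum of the utility functions not involving $Y$. With $\psi$ ranging over the remaining utility functions, $\sum_Y\kappa=1$ gives

$$\sum_YF_i=P^-\phi\sum_Y\kappa\Big(\psi^-+\sum_\psi\psi\Big)=P^-\phi\Big(\psi^-+\sum_\psi\sum_Y\kappa\psi\Big)=F_{i-1}.$$

Since $V_{i-1}^\pi=\sum_YV_i^\pi$, the inductive step follows.

Let $Y$ be a decision variable. For an assignment $\mathbf y$ to the earlier variables, Lemma 4 gives

$$V_{i-1}^\pi(\mathbf y)=V_i^\pi(\mathbf y,\pi_Y(\mathbf y))\sqsubseteq F_i(\mathbf y,\pi_Y(\mathbf y))\sqsubseteq F_i(\mathbf y,\delta_Y(\mathbf y))=F_{i-1}(\mathbf y),$$

with equality throughout if $\pi=\delta$.

(ii) The returned values lie in $\mathcal E$ and include a greatest element for each member of the family. Any subset of $\mathcal E$ containing them is therefore equivalent to $\mathcal E$. A sufficient family exists by Theorem 1.

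(iii) Up to indifference, $\max_\sqsupseteq$ commutes with addition and scalar multiplication, turns union into maximization, and is unchanged on passing to an equivalent set. So the maximum of the output is indifferent to the value of the scalar run that uses the same tables $\kappa$. By (i), this value is a maximum of $\mathcal E$. This holds for every completion, so Theorem 1 gives the result. □

Conditioning is necessary for local policies to suffice. In the diagram of Section 2.3, give $X$ the table $(p,q)$, which an ID-system allows, and let $A$ be the set of the two utilities. The local policies give $(p+q)A$, while $\mathcal E=pA+qA$. The proof that 4 implies 1 then applies.

## 5. The Number of Completions

A sufficient family with $k$ members reduces every finite set to an equivalent subset of at most $k$ elements. It also solves every diagram, up to equivalence, in $k$ scalar runs. We first give an example, and then prove a converse for groups.

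### 5.1. Order of Magnitude Calculus

In the calculus of [1, Section 3.2.3], a utility is $0$ or a pair $\langle\sigma,k\rangle$, with sign $\sigma\in\{+,-,\pm\}$ and order $k\in\mathbb Z$. Addition keeps the term of smaller order, and gives the sign $\pm$ when the orders agree and the signs differ. The scalars are $0$ and the elements $\langle+,k\rangle$, which act by adding $k$ to the order.

Let $\mathrm{lo}$ and $\mathrm{up}$ replace the sign $\pm$ by $-$ and by $+$ respectively, fixing all other elements. They take values in the totally ordered set of positive, negative and zero elements. The order of [1] can be written as: $a\succeq b$ if and only if $a=b$ or $\mathrm{lo}(a)\succeq\mathrm{up}(b)$.

The two maps are monotone homomorphisms onto the simplified systems SLOOM and SUOOM, which are totally ordered semimodules [1, Proposition 15]. Comparing by $\mathrm{lo}$ and comparing by $\mathrm{up}$ are therefore completions.

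**Proposition 1.** *These two completions form a sufficient family.*

*Proof:* Suppose that $a,b\in A$ satisfy $\mathrm{lo}(a)\succeq\mathrm{lo}(u)$ and $\mathrm{up}(b)\succeq\mathrm{up}(u)$. We show that $u\in\mathcal K(A)$. Note that $a\succeq\mathrm{lo}(a)\succeq\mathrm{lo}(u)$, which settles the case $u=\mathrm{lo}(u)$.

Otherwise $u=\langle\pm,k\rangle$, and $b$ is $\langle+,j\rangle$ or $\langle\pm,j\rangle$ with $j\le k$. In the first case $b\succeq u$. In the second, the weights $\langle+,k-j\rangle$ and $1=\langle+,0\rangle$ sum to $1$, and

$$\langle+,k-j\rangle\, b+a=u+a\succeq u+\langle-,k\rangle=u. \qquad\square$$

This explains the two-element theorem of [1]. It also shows that the two simplified systems together determine the result of the full calculus, up to equivalence.

### 5.2. Utilities that Form a Group

A completion is *minimal* if it properly contains no other completion. Let $N$, possibly infinite, be the number of minimal completions.

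**Theorem 3** (size of equivalent subsets)**.** *Let $Q$ admit conditioning, and let $U$ be an ordered $Q$-semimodule that is a group under addition. For every $k\geq1$, the following are equivalent.*

1. *Every finite non-empty set is equivalent to a subset of at most $k$ elements.*
2. *There is a sufficient family of at most $k$ completions.*
3. *$N\le k$.*

*Proof:* The intersection of a chain of completions is a completion, so every completion contains a minimal one. Strict preferences persist on passing to a smaller completion. By Theorem 1 the minimal completions are therefore sufficient, and 3 implies 2. We have already seen that 2 implies 1.

To show that 1 implies 3, let $\sqsupseteq_1,\dots,\sqsupseteq_r$ be distinct minimal completions. For each pair $e=\{i,j\}$ there is a set $A_e=\{u,v\}$ with $u\sqsupset_iv$ and $v\sqsupset_ju$. Otherwise the intersection of $\sqsupseteq_i$ and $\sqsupseteq_j$ would be total, and hence a smaller completion. Put

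$$z_i=\sum_e\max\nolimits_{\sqsupseteq_i}A_e .$$

For $j\ne i$, each term of $z_i$ is at least as good under $\sqsupseteq_i$ as the corresponding term of $z_j$. For $e=\{i,j\}$ it is strictly better. Translation in a group preserves strict preference, so $z_i\sqsupset_iz_j$.

Thus every subset equivalent to $\{z_1,\dots,z_r\}$ contains all $r$ elements, and $r\le k$. □

**Example 1.** The group hypothesis cannot be omitted. Let $Q$ be the Boolean semifield. Let $U$ be the lattice consisting of a bottom, a top $\top$ and infinitely many atoms $a_i$, with join as addition. Every finite set is equivalent to a subset of at most two elements.

In a completion, $a_i\sqsubseteq a_j$ with $i\ne j$ implies $\top=a_i+a_j\sqsubseteq a_j$. So each completion places at most one atom strictly below $\top$. Every atom needs such a completion, and no finite family is sufficient.

For semifields the minimal completions have a simple description.

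**Lemma 5.** *If $Q$ is a positive semifield and $U$ is a group, the minimal completions are exactly the respected total orders extending $\succeq$.*

*Proof:* A total order is clearly minimal. Conversely, let $\sqsupseteq$ be minimal, and define $u\succeq'v$ to mean that $u\sqsupset v$ or $u\succeq v$. Translations and non-zero scalars are invertible, so they preserve $\sqsupset$. Hence $\succeq'$ is a respected partial order.

Suppose that $u\sim v$ and $u\ne v$. We may assume that $u\succeq v$ fails, so $u\succeq'v$ fails. Theorem 1 gives a completion $\sqsupseteq'$ of $\succeq'$ with $v\sqsupset'u$. Since $\sqsupseteq'$ contains $\sqsupset$, its intersection with $\sqsupseteq$ is total. This intersection is a completion of $\succeq$ strictly smaller than $\sqsupseteq$, a contradiction. □

In particular, in this setting every respected partial order extends to a respected total order. Also, a set equivalent to $A$ must contain the maximum of $A$ under each such total order, even if it is not a subset of $A$.

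### 5.3. Example Continued

**Proposition 2.** *In the $m$-agent structure of Section 2.3, the minimal completions are the $m!$ lexicographic orders given by rankings of the agents. Two sets are equivalent if and only if they have the same maximum under each of these orders. Every finite non-empty set is equivalent to a subset of at most $m!$ elements, and this bound is attained.*

*Proof:* The lexicographic orders are respected and extend the Pareto order. Conversely, take any such total order, and number the unit vectors so that $e_1\sqsupset\dots\sqsupset e_m\sqsupset0$. Scaling the coordinates separately gives $\alpha e_i\sqsupset\beta e_j$ for all $i<j$ and $\alpha,\beta>0$. Hence a vector is above $0$ whenever its first non-zero coordinate is positive. Now apply Lemma 5 and Theorem 3. □

The guarantee of [1] therefore covers exactly the *serial dictatorships*, in which one agent chooses and the others break ties in turn. In Section 2.3 these give $(1,0)$ and $(0,1)$. A user who wants compromises between agents with different beliefs needs a finer notion of solution than $\equiv$.

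## 6. Real Utility Vectors

For finite-dimensional real utilities, there is nothing between bounded and exponential growth.

**Theorem 4** (dichotomy)**.** *Let $Q$ be a positive semifield containing $\mathbb R^+$ as a subsemifield. Let $U=\mathbb R^d$ be an ordered $Q$-semimodule, with the usual addition and the usual action of $\mathbb R^+$. Exactly one of the following holds.*

*(a) $N\le2^dd!$, so every finite non-empty set is equivalent to a subset of at most $2^dd!$ elements.*

*(b) For every $n\geq 1$ there is an ID-system with $2n+1$ binary variables, and buckets of at most three variables, for which every set equivalent to $\mathcal E$ has at least $2^n$ elements.*

The bound in (a) is attained by $d$ agents with equality as the order. The proof of Proposition 2 then allows a choice of sign for each agent as well as a ranking. The exponential rate in (b) is optimal up to the base, by Theorem 2(ii).

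We need one family of ordinary influence diagrams, constructed in the Appendix.

**Lemma 6.** *For every $n\ge1$ there is an influence diagram with real probabilities, $2n+1$ binary variables and buckets of at most three variables, whose utilities are real multiples of two symbols $a$ and $b$, with the following property. On setting $a=1$ and $b=\theta$, its maximum expected utility has at least $2^n$ linear pieces as a function of $\theta\in[0,1]$.*

**Proof of Theorem 4:** Each scalar acts additively and commutes with $\mathbb R^+$, so it acts linearly. Put $P=\{u:u\succeq0\}$.

Let $V$ be a $Q$-invariant linear subspace. Call a non-zero linear functional $f$ on $V$ *admissible* if $f\ge0$ on $P\cap V$ and there are reals $\chi(q)>0$ with

$$f(qv)=\chi(q)f(v)\qquad (v\in V,\ q\neq0).$$

We call $\chi$ the character of $f$.

*Case 1: on no invariant subspace do two linearly independent admissible functionals have the same character.*

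Common eigenvectors with distinct characters are linearly independent. So a $j$-dimensional invariant subspace has at most $2j$ admissible functionals, up to positive multiples.

Consider a respected total order extending $\succeq$, restricted to an invariant subspace $V\ne0$. Every total order on a finite-dimensional real space that is compatible with addition and positive multiples is lexicographic in some linear coordinates ([4]; see also [5, Theorem 13]). Let $f$ be the first coordinate.

The closure of the positive cone is $\{f\ge0\}$, so $f\geq0$ on $P\cap V$. Each non-zero scalar is a linear order automorphism of $V$, and hence preserves this half-space. Thus $f$ is admissible and $\ker f$ is invariant.

The order on $V$ is determined by $f$ and by its restriction to $\ker f$. Induction and Lemma 5 give $N\le\prod_{j=1}^d2j=2^dd!$, which is (a).

*Case 2: on some invariant $V$, independent admissible functionals $f,g$ have the same character.*

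Each $f_\theta=(1-\theta)f+\theta g$ with $\theta\in[0,1]$ is admissible. Put

$$T_\theta=\{0\}\cup\{v\in V:f_\theta(v)>0\}.$$

The set $P+T_\theta$ is closed under addition and scalars. If $p+t=0$ with $p\in P$ and $t\in T_\theta$, then $p\in V$ and $f_\theta(p)\ge0$, which forces $t=p=0$. It follows that $P+T_\theta$ contains no pair of opposite non-zero elements. It is therefore the cone of a respected partial order, which extends to a respected total order $\sqsupseteq_\theta$.

Choose $a,b\in V$ with $f(a)=g(a)=1$, $f(b)=0$ and $g(b)=1$. Then $f_\theta(a)=1$ and $f_\theta(b)=\theta$. Use these elements in the diagram of Lemma 6, so that $\mathcal E\subseteq V$.

The $\sqsupseteq_\theta$-maximum of $\mathcal E$ maximizes $f_\theta$ on $\mathcal E$, and belongs to every set $B\equiv\mathcal E$. The maximum expected utility in Lemma 6 is thus the upper envelope of the affine functions $\theta\mapsto f_\theta(u)$, for $u\in B\cap\mathcal E$. Hence $|B|\ge2^n$, which is (b).

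Clearly (a) and (b) exclude each other. □

For example, two objectives with a common probability and the Pareto order fall under (b), since the two coordinates have the same character. Two agents with separate probabilities fall under (a), with $N=2$.

## 7. Related Work

The framework, the equivalence relation and the order of magnitude results that we start from are due to Wilson and Marinescu [1]. The scalar run follows bucket elimination [6]. Conditioning assumptions of a similar kind occur in the work of Pralet, Schiex and Verfaillie [7], who treat totally ordered utilities without division. Bonchi and Santamaria [8] study convex subsets of semimodules over positive semifields, and derive convexity from the distributive laws.

The closest result to Theorem 1 is that of Fritz [2], whose proof uses a polynomial identity and concerns the order on a semifield itself. Theorem 1 extends it to arbitrary semimodules and from elements to finite sets. It also identifies exactly the commutative semirings for which these extensions hold.

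For real vector spaces, the representation of incomplete preferences by complete ones is classical [4, 9], and linear scalarization is standard in multi-objective planning [10]. In that setting, the sum used in Theorem 3 is the familiar zonotope construction. Separation theorems are also known for complete idempotent semimodules [11]. The maximal-pair argument in Lemma 2 goes back to Kakutani and Stone, and was put in abstract form by Ellis [3].

Proposition 2 is related to the impossibility of Bayesian compromise between agents with different probabilities and utilities [12]. Exponentially many breakpoints are a known feature of parametric linear programming [13], and Lemma 6 uses the tent map folding familiar from neural network lower bounds [14]. The contribution of Theorem 4 is that the only alternative to this behaviour is a bound depending on the dimension alone.

## 8. Conclusion

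When the uncertainty values admit conditioning, variable elimination with partially ordered utilities computes, up to equivalence, precisely the optima of all totally ordered completions. Conditioning is also necessary for this representation to hold in all utility structures. For groups of utilities, the number of minimal completions determines how large the sets must be.

The general representation uses Zorn's lemma and may need infinitely many completions. It gives an algorithm with a fixed number of scalar runs only when a finite sufficient family is known.

Example 1 shows that, outside groups, bounded sets need not come from a finite family. In that example the bound fails when the order is reversed. We do not know whether a bound for both the order and its reverse always forces a finite sufficient family.

## References

[1] N. Wilson, R. Marinescu, An axiomatic framework for influence diagram computation with partially ordered preferences, International Journal of Approximate Reasoning 125 (2020) 73–117.

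[2] T. Fritz, Abstract Vergleichsstellensätze for preordered semifields and semirings I, arXiv:2003.13835.

[3] J. W. Ellis, A general set-separation theorem, Duke Mathematical Journal 19 (1952) 417–421.

[4] M. Hausner, J. G. Wendel, Ordered vector spaces, Proceedings of the American Mathematical Society 3 (1952) 977–982.

[5] A. Khovanskii, Total order compatible with addition on commutative semigroups, arXiv:2210.12835.

[6] R. Dechter, A new perspective on algorithms for optimizing policies under uncertainty, in: Artificial Intelligence Planning Systems (AIPS), 2000, pp. 72–81.

[7] C. Pralet, T. Schiex, G. Verfaillie, Sequential Decision-Making Problems: Representation and Solution, Wiley, 2009.

[8] F. Bonchi, A. Santamaria, Convexity via weak distributive laws, arXiv:2108.10718.

[9] R. J. Aumann, Utility theory without the completeness axiom, Econometrica 30 (1962) 445–462.

[10] D. M. Roijers, P. Vamplew, S. Whiteson, R. Dazeley, A survey of multi-objective sequential decision-making, Journal of Artificial Intelligence Research 48 (2013) 67–113.

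[11] G. Cohen, S. Gaubert, J.-P. Quadrat, Duality and separation theorems in idempotent semimodules, Linear Algebra and its Applications 379 (2004) 395–422.

[12] T. Seidenfeld, J. B. Kadane, M. J. Schervish, On the shared preferences of two Bayesian decision makers, Journal of Philosophy 86 (1989) 225–244.

[13] K. G. Murty, Computational complexity of parametric linear programming, Mathematical Programming 19 (1980) 213–219.

[14] M. Telgarsky, Benefits of depth in neural networks, in: Conference on Learning Theory (COLT), 2016.

## Appendix

### Part A: Proof of Lemma 4

Let $W_i$ be the sum of $\prod\Phi$ over the chance variables among $Y_{i+1},\dots,Y_n$. We first show that $W_i$ depends on no decision among $Y_i,\dots,Y_n$.

Let $D$ be the first such decision, and let $Z$ be the set of its chance descendants. Every member of $Z$ comes after $D$, since earlier variables are parents of $D$ and the graph is acyclic. So all of $Z$ is summed out in $W_i$.

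Later decisions are descendants of $D$. Hence a factor $P_X$ with $X\notin Z$ involves neither a member of $Z$ nor any decision from $D$ onwards. Summing out $Z$, children first, turns the other factors into a constant. This proves the claim.

Now $\prod\Phi_i=W_i$ follows by downward induction. A chance step sums the product over $Y_i$. A decision step fixes a variable on which, by the claim, the product does not depend. The lemma follows. □

### Part B: Proof of Lemma 6

Take binary variables in the sequence $S_n,D_n,S_{n-1},\dots,D_1,S_0$. The $S_t$ are chance variables, and $S_n$ is uniform. For $t=n,\dots,1$, define the transition and a utility function of $S_t$ and $D_t$ as follows.

- If $S_t=0$, then $S_{t-1}$ is uniform and the utility is $0$.
- If $S_t=1$, then $S_{t-1}=D_t$. The utility is $-4^{-t}a$ if $D_t=1$, and $4^{-t}a$ if $D_t=0$.

A final utility function gives $b$ if $S_0=1$, and $0$ otherwise. Each bucket is contained in a set $\{S_t,D_t,S_{t-1}\}$.

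Set $a=1$ and $b=\theta$, and let $V_t(s)$ be the optimal remaining utility given $S_t=s$. Each $V_t(s)$ is convex and piecewise linear in $\theta$. We have $V_0(0)=0$, $V_0(1)=\theta$, and

$$V_t(0)=\tfrac12\big(V_{t-1}(0)+V_{t-1}(1)\big),\qquad V_t(1)=\max\big\{V_{t-1}(1)-4^{-t},\ V_{t-1}(0)+4^{-t}\big\}.$$

The difference $\Delta_t=V_t(1)-V_t(0)$ therefore satisfies $\Delta_t=|\tfrac12\Delta_{t-1}-4^{-t}|$. By induction,

$$\Delta_t=4^{-t}\,T^t(\theta),\qquad\text{where } T(x)=|2x-1|.$$

The map $T$ sends each half of $[0,1]$ linearly onto $[0,1]$. So $\Delta_n$ changes slope at each of the $2^n-1$ points $j/2^n$ with $0<j<2^n$. At each such point, at least one of $V_n(0)$ and $V_n(1)$ changes slope. Both are convex, so their average changes slope there too. This average is the maximum expected utility, which thus has at least $2^n$ linear pieces. □
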